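# Occurrence Lists of Ordered Tree Patterns: Conditional Quadratic Hardness and the Role of Repeated Tags

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tree miner OPTT of Abe, Kawasoe, Asai, Arimura and Arikawa obtains the occurrence list of a $k$-node pattern in an $N$-node data tree in $O(kN)$ time. We study how far this can be improved. Under a hypothesis implied by SETH, even deciding whether the list is empty takes $(kN)^{1-o(1)}$ time on unlabeled binary trees. Improvement is possible when the data has constant branching $b$ and repeated tags are nested to a constant depth $r$. For this case we give a deterministic $\tilde O(Nk^{1-1/(4b^r)})$-time algorithm. Under the 3-uniform hyperclique hypothesis, time $O(N^{2-4/b^r})$ is impossible, so the optimal exponent for computing the list is $2-\Theta(b^{-r})$.

## 1 Introduction

A miner for semi-structured data scores a candidate pattern by finding where it occurs. In the model of Abe *et al.* [4] and Asai *et al.* [6], data and patterns are *labeled ordered trees*. An occurrence preserves labels, the parent relation and the order of siblings, but may skip siblings. The algorithm OPTT [4] grows a pattern $T$ one node at a time and maintains the list $RMO(T)$ of possible images of its rightmost leaf. One call of its procedure Update-RMO costs $O(N)$ time, so the list of a $k$-node pattern costs $O(kN)$.

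In this paper, we ask whether a better algorithm or a better representation of occurrences can reduce this cost. Two facts suggest that it might. If the image of the root is given, a greedy scan decides the match in linear time. If siblings may not be skipped, all occurrences can be found in near-linear time [11]. We show that a free root and skipped siblings together make the problem quadratic, under a standard hypothesis.

We also identify a property of the data that controls the exponent. Call a node *repeated* if a sibling has the same label. The *repetition depth* of a tree is the largest number of repeated nodes on a root-to-leaf path. For example, a list of several `person` elements, one of which has several `tel` elements, has repetition depth two. A *$(b,r)$-tree* has branching at most $b$ and repetition depth at most $r$. Its depth and alphabet are unrestricted.

### 1.1 Main Results

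The hypotheses below are stated in Section 2.2.

- For fixed $b\ge2$ and $r\ge0$, the list $RMO(T)$ in a $(b,r)$-tree can be computed deterministically in $\tilde O(Nk^{1-1/(4b^r)})$ time (Theorem 1).
- For $b^r\ge4$, even the length of this list cannot be computed in $O(N^{2-4/b^r})$ time, under the Hyperclique Hypothesis. Under SETH, the exponent also tends to 2 as $b^r$ grows (Theorem 2).
- Without a bound on $r$, deciding whether $T$ occurs takes $(kN)^{1-o(1)}$ time under the Formula-SAT Hypothesis. This holds for unlabeled binary trees and for every relation $k=N^\alpha$ with $0<\alpha\le1$ (Theorem 3).
- Under the same hypothesis, no occurrence representation supports expansions and occurrence tests in $O(N^{1-\varepsilon})$ amortized time, even after polynomial preprocessing (Corollary 1). In this sense the $O(N)$ bound for Update-RMO is optimal.

### 1.2 Organization

Section 2 gives the definitions and the basic matching procedures. Section 3 presents the subquadratic algorithm. Section 4 proves the lower bounds, and Section 5 concludes.

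### 1.3 Related Works

The matching relation of [4] is known as ordered subtree isomorphism, or ordered path inclusion [14]. The best previous bound we know of is $O(kN/\log k+N)$; see [10,19] and the account in [8]. We know of no earlier superlinear lower bound. In classical *tree pattern matching*, the $i$-th child must go to the $i$-th child. That problem was made subquadratic by Kosaraju [16] and by Dubiner *et al.* [12], and near-linear by Cole and Hariharan [11]. We borrow from these works the use of convolution along a spine. We also use Abrahamson's split into frequent and rare symbols [5] and a path cover similar to the ladders of [7]. Our new ingredient is a low-degree polynomial that detects failure when siblings may be skipped. Repetition depth is close to the repetition level of nested column stores [18].

The closest lower bounds concern *unordered* subtree isomorphism. Abboud *et al.* [1] proved it quadratic under SETH, and Chen *et al.* [9] weakened the hypothesis, following [3]. The hard instances of [1] have logarithmic depth. For ordered trees such instances take near-linear time (Lemma 1), so that reduction does not carry over. Our formula and selection gadgets are in the style of [1,9], but we obtain the quadratic number of comparisons by sliding a deep pattern along the data. Hypercliques were used as a source of hardness in [2,17]. Komoto *et al.* [15] prove hardness for a different task on ordered trees, the enumeration of maximal and closed patterns.

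## 2 Preliminaries

### 2.1 Labeled Ordered Trees

A *matching* of a pattern $T$ into a data tree $D$ is an injection of nodes that preserves labels, the parent relation and the left-to-right order of siblings. If one exists, $T$ *occurs* in $D$. The set of images of the rightmost leaf of $T$ is $RMO(T)$. Throughout, $k=|T|\le N=|D|$.

We write $P\sqsubseteq Q$ if some matching of $P$ into $Q$ sends root to root. The subtree of $D$ rooted at $y$ is $D(y)$, and $\pi^p(y)$ is the $p$-th parent of $y$, with $\pi^0(y)=y$. For a pattern node $t$, let
$$Occ(t)=\{y : T(t)\sqsubseteq D(y)\}.$$

Suppose that a relation between two sequences $p_1,\dots,p_t$ and $x_1,\dots,x_n$ is given. The *greedy scan* reads $x_1,x_2,\dots$ in turn, compares each with the first unplaced $p_i$, and places $p_i$ there if the two are related. By induction, it places each $p_i$ no later than any valid increasing placement does. Hence it succeeds if and only if such a placement exists.

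The *table method* computes the sets $Occ(t)$ bottom-up, with one greedy scan of the children for each pair $(t,y)$. It then descends the rightmost branch of $T$. A node $y$ is an image of a non-root node $t$ on this branch exactly when $y\in Occ(t)$, the parent of $y$ is an image of the parent of $t$, and the elder siblings of $t$ can be placed among the elder siblings of $y$. This yields $RMO(T)$ in $O(N)$ time per pattern node.

We work on a word RAM. For $(b,r)$-trees, hidden constants may depend on $b$ and $r$, and $\tilde O$ also hides powers of $\log N$. In that setting we assume that $T$ has branching at most $b$, since otherwise it does not occur. Part (a) of the next lemma is folklore.

**Lemma 1.** *(a) If $T$ has depth $h$, all images of its root can be found in $O(Nh)$ time.*

*(b) Given a node $v$ of a $(b,r)$-tree $D$, one can in $O(k)$ time decide $T\sqsubseteq D(v)$ and list the images of the rightmost leaf under matchings rooted at $v$.*

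*Proof.* (a) For a fixed root, run the greedy scan recursively. Each data node is compared with at most one pattern node, and only $h$ levels are visited. So each data node is visited for at most $h$ roots.

(b) At most $b^r$ downward paths from $v$ spell a given label word, because such paths can separate only by entering repeated nodes. Each pattern node therefore has at most $b^r$ candidate images. Generate them top-down and apply the table method to these pairs only. □

### 2.2 Hardness Hypotheses

**SETH.** We use the Strong Exponential Time Hypothesis through the following consequence [20]. For every $\varepsilon>0$ there is $c$ such that no $O(n^{2-\varepsilon})$-time algorithm decides whether two lists of $n$ vectors in $\{0,1\}^{c\log n}$ contain an orthogonal pair.

**Formula-SAT Hypothesis.** There is no $\delta>0$ such that satisfiability of De Morgan formulas $F$ with $\nu$ variables can be decided in $2^{(1-\delta)\nu}|F|^{O(1)}$ time. This follows from SETH, since CNFs are formulas (cf. [3]).

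**Hyperclique Hypothesis** [17]. For every $c\ge4$ and $\varepsilon>0$, no $O(n^{c-\varepsilon})$-time algorithm decides whether a 3-uniform hypergraph on $n$ vertices has a *$c$-clique*, that is, $c$ vertices all of whose triples are edges. By copying vertices, we may assume that there are $c$ parts of size $n$ and that the clique must take one vertex from each.

## 3 Matching Algorithms

In this section, we fix $b\ge2$ and $r\ge0$, and let $D$ be a $(b,r)$-tree. Put
$$d=1+b+\dots+b^r\le 2b^r-1,\qquad s=\lceil k^{1/(2d+2)}\rceil .$$
We assume $k>s$, since otherwise $k$ is bounded by a constant.

### 3.1 Overview of the Algorithm

A node is *big* if its subtree has more than $s$ nodes. It is a *fork* if it has at least two big children. The big nodes of $D$ form a tree with fewer than $N/s$ leaves, so $D$ has fewer than $N/s$ forks. A matching sends forks to forks. Thus a pattern with a fork has few candidate roots. In any other pattern, the big nodes form a path $t_0,\dots,t_\ell$ starting at the root, which we call the *spine*.

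The *context* $C(x)$ of a non-root node $x$ is the subtree of its parent, with the subtree of $x$ replaced by a leaf carrying a new label $\star$. Contexts in $D$ are again $(b,r)$-trees. For $0\le a<e\le\ell$, let $Y(a,e)$ be the set of data nodes $y$ such that $|D(y)|\ge|T(t_e)|$, the node $\pi^{e-a}(y)$ exists, and
$$C(t_i)\sqsubseteq C(\pi^{e-i}(y))\quad\text{for all } a<i\le e. \tag{1}$$
Matchings of successive contexts can be joined at the leaves $\star$. This gives the following rule.

**Extension Rule.** A matching of $T(t_e)$ rooted at $y$ extends to a matching of $T(t_a)$ if and only if $y\in Y(a,e)$.

Fig. 1 shows the algorithm. The next two subsections explain how to compute $Y(a,e)$.

> **Algorithm** Fast-RMO$(T,D)$
>
> 1. If $T$ has a fork, at distance $p$ from its root, apply Lemma 1(b) at $\pi^p(x)$ for every fork $x$ of $D$ for which this node exists. Return the union of the lists.
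> 2. Let $t_q$ be the last spine node on the rightmost branch. Cut $[0,\ell]$ at those of the indices $0,\ q,\ q+1,\ \ell$ and $\ell-2^j$ $(j\ge0)$ that lie in it. Consecutive cuts $a<e$ form a *piece*. Compute $Y(a,e)$ for every piece.
> 3. Compute $Occ(t_\ell)$ by the table method. For the pieces from bottom to top, set $Occ(t_a):=\pi^{e-a}\big(Y(a,e)\cap Occ(t_e)\big)$.
> 4. Let $U_0$ be the set of all data nodes. For the pieces with $e\le q$, from top to bottom, set $U_e:=\{y\in Y(a,e):\pi^{e-a}(y)\in U_a\}$.
> 5. Apply the table method to $T(t_q)$, allowing only roots in $U_q$. If $q<\ell$, use the known set $Occ(t_{q+1})$ instead of processing $T(t_{q+1})$. Return the images of the rightmost leaf.

**Fig. 1.** Computing the rightmost occurrence list in a $(b,r)$-tree

### 3.2 Detecting Failure by a Polynomial

The next lemma turns the relation $\sqsubseteq$ into the vanishing of a nonnegative inner product. The exponent $d$ does not depend on the depth of the trees.

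**Lemma 2.** *One can assign an integer vector $\mathbf a(P)$ to every tree $P$ of branching at most $b$, and a 0/1 vector $\mathbf c(Q)$ to every $(b,r)$-tree $Q$, such that*
$$\langle \mathbf a(P),\mathbf c(Q)\rangle\ge0,\quad\text{with equality if and only if } P\sqsubseteq Q .$$
*The vectors have $O(|P|^d)$ and $O(|Q|^d)$ nonzero entries, respectively. These entries are polynomially bounded and can be listed within the same time bounds, up to logarithmic factors.*

*Proof.* Put a new root, with a common label, above each of $P$ and $Q$. Say that a pattern node $p$ *fails at* a data node $x$ if the child subtrees of $p$ cannot be placed in order, under $\sqsubseteq$, among those of $x$. We must detect whether the new root fails at the new root.

*Variables.* Give each non-root node of $Q$ the *letter* $(\text{its label},i)$. Here $i=0$ if the node is not repeated, and otherwise $i\ge1$ is its rank among the siblings with its label. The *address* of a node is the word of letters on the path leading to it. Addresses identify nodes uniquely. The *weight* of an address is its number of letters with $i\ge1$, and is at most $r$.

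For an address $\alpha$ and a label word $\tau$ of length at most $b$, let $z_{\alpha,\tau}=1$ if $Q$ has a node with address $\alpha$ whose word of child labels contains $\tau$ as a subsequence. Otherwise let $z_{\alpha,\tau}=0$. At most $2^b|Q|$ variables equal 1.

For each pattern node $p$ and each address $\alpha$ of weight at most $r$, we define a polynomial $f_{p,\alpha}$ with the following property.

$(*)$ On every $(b,r)$-tree, $f_{p,\alpha}\ge0$. It is positive exactly when a node $x$ with address $\alpha$ exists and $p$ fails at $x$.

*Construction.* Let $p_1,\dots,p_t$ be the children of $p$, let $L(p_i)$ be their labels, and let $\Sigma$ be the set of these labels. For a word $\sigma$ over $\Sigma$ of length at most $b$, let $I_\sigma$ indicate that $x$ exists and that deleting the labels outside $\Sigma$ from its child word leaves $\sigma$. For every $\tau$ over $\Sigma$, the variable $z_{\alpha,\tau}$ is the sum of $I_\sigma$ over the supersequences $\sigma$ of $\tau$. This system has constant size and is triangular with unit diagonal. Hence each $I_\sigma$ is an integer linear form in the variables, with a bounded number of bounded coefficients.

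The word $\sigma$ determines the letter $\lambda_\sigma(c)$ of the child at each of its positions $c$, because all children with that label are retained. Call a set $Z$ of pairs $(i,c)$ *blocking* for $\sigma$ if:

1. for each $(i,c)\in Z$, we have $L(p_i)=\sigma_c$, and this label occurs at least twice in $\sigma$;
2. no position $c$ appears in two pairs;
3. every increasing map $\mu$ from $\{1,\dots,t\}$ to positions, with $\sigma_{\mu(i)}=L(p_i)$ for all $i$, has $(i,\mu(i))\in Z$ for some $i$.

In particular, $|Z|\le b$, and $\emptyset$ is blocking exactly when no such map exists. Define
$$f_{p,\alpha}=\sum_{i=1}^t f_{p_i,\;\alpha\cdot(L(p_i),0)}\;+\;\sum_\sigma I_\sigma\sum_{Z\text{ blocking for }\sigma}\ \prod_{(i,c)\in Z} f_{p_i,\;\alpha\cdot\lambda_\sigma(c)} . \tag{2}$$
If $\alpha$ has weight $r$, only $Z=\emptyset$ is allowed. For a leaf $p$ there are no blocking sets, so $f_{p,\alpha}=0$.

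*Correctness.* We prove $(*)$ by induction from the leaves. All summands in (2) are nonnegative. If a summand of the first sum is positive, then $x$ has exactly one child labeled $L(p_i)$, and $p_i$ fails there. If a summand of the second sum is positive, then every label-preserving placement uses a failing pair. In both cases $x$ exists and $p$ fails at $x$.

Conversely, suppose that $p$ fails at $x$ and that the first sum is zero. Take the word $\sigma$ with $I_\sigma=1$, and run the greedy scan on the corresponding children of $x$. Let $Z$ consist of the comparisons $(i,c)$ in which the labels agree but $p_i$ fails. Each position is compared at most once, which gives condition 2. Condition 1 holds because the first sum is zero. If $\alpha$ has weight $r$, then $x$ has no repeated child, so $Z=\emptyset$.

Now run the scan with the relation "the labels agree and $(i,c)\notin Z$". It makes the same comparisons with the same outcomes, so it also fails. This proves condition 3. Thus $Z$ contributes a positive summand, and $(*)$ follows.

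*Size.* Let $d_j=1+b+\dots+b^j$, and let $\alpha$ have weight $r-j$. Unrolling the first sum of (2) writes $f_{p,\alpha}$ as at most $|P|$ expressions of the second kind, all at weight $r-j$. Each consists of a bounded number of products of a linear form with at most $b$ polynomials of weight $r-j+1$. For $j=0$ only the linear forms appear. By induction on $j$, the degree is at most $1+bd_{j-1}=d_j$. Likewise, the full expansion has $O(|P|\cdot|P|^{bd_{j-1}})=O(|P|^{d_j})$ terms with bounded coefficients, and can be generated in that many steps.

Since the variables are 0/1, we identify a monomial with its set of variables. Let $\mathbf a(P)$ be the coefficient vector of $f_{p,\alpha}$ for the new root $p$ and the empty address $\alpha$. Let $\mathbf c(Q)$ indicate the sets of at most $d$ variables that all equal 1 on $Q$. We store addresses in one common trie, so each coordinate has a name of $O(1)$ words. □

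### 3.3 Matching a Piece of the Spine

**Lemma 3.** *For every piece, $Y(a,e)$ can be computed in $\tilde O(Nk/s+Ns^d\sqrt k)$ time.*

*Proof.* Put $n=e-a$. The cuts at $\ell-2^j$ ensure that $n\le\max(1,\ell-e)\le|T(t_e)|$. Let
$$V=\{y:|D(y)|\ge|T(t_e)|\}.$$
This set is closed under taking parents, consists of big nodes, and forms a tree with at most $N/n$ leaves. The candidates for $Y(a,e)$ are the nodes of $V$ that have an $n$-th parent.

Call a node of $V$ *exceptional* if it has a big sibling. Its parent is then a fork, so there are $O(N/s)$ exceptional nodes. The other non-root nodes of $V$ have contexts of size $O(s)$, and so do the spine nodes. We check (1) separately for exceptional and non-exceptional data nodes.

*Exceptional nodes.* For each exceptional $x$ and each $a<i\le e$, test $C(t_i)\sqsubseteq C(x)$ by Lemma 1(b), reading $C(x)$ in place. The contexts along the spine have total size $O(k)$, so all tests take $O(Nk/s)$ time. When a test fails, discard the descendants of $x$ at distance $e-i$. If the nodes are sorted by depth and then by preorder, these descendants form an interval, which binary search finds. We record the intervals and remove their union in one sweep.

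*Other nodes.* Partition $V$ into downward paths, one for each leaf, and cut these into parts of at most $n$ nodes. This gives $O(N/n)$ parts. Extend each part upward by $n$ nodes, or to the root, to obtain a *window* $x_1,x_2,\dots$ of at most $2n$ nodes, listed from the top. Let $\mathbf c_j=\mathbf c(C(x_j))$, except that $\mathbf c_j=0$ if $x_j$ is exceptional or is the root. By Lemma 2, a candidate $x_j$ in the original part passes all remaining tests exactly when
$$\sum_{i=a+1}^{e}\big\langle \mathbf a(C(t_i)),\ \mathbf c_{j-(e-i)}\big\rangle=0. \tag{3}$$

We compute (3) for all $j$, one coordinate at a time. Each coordinate contributes the correlation of two integer sequences of length $O(n)$. Suppose that they have $u$ and $v$ nonzero entries. Using the cheaper of direct multiplication and the fast Fourier transform, the cost is
$$\tilde O(u+v+\min(uv,n))\le\tilde O((u+v)\sqrt n).$$
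The sum of $u+v$ over all coordinates is $O(ns^d)$. Thus one window costs $\tilde O(n^{3/2}s^d)$, including the time to build and sort the vectors. All windows together cost $\tilde O(Ns^d\sqrt n)$, and $n\le k$. □

**Theorem 1.** *For fixed $b\ge2$ and $r\ge0$, Fast-RMO computes $RMO(T)$ in a $(b,r)$-tree deterministically in $\tilde O(Nk^{1-1/(4b^r)})$ time.*

*Proof.* Step 1 examines every possible image of the root and takes $\tilde O(Nk/s)$ time. Otherwise there are $O(\log k)$ pieces, and Lemma 3 bounds Step 2. By the Extension Rule, Step 3 is correct, and a matching of $T(t_q)$ extends to $T$ exactly when its root lies in $U_q$.

The rightmost leaf of $T$ lies in $T(t_q)$ and, if $q<\ell$, outside $T(t_{q+1})$. So Step 5 is correct. In Steps 3 and 5 the table method processes at most $bs+1$ pattern nodes, at cost $O(Ns)$. The total is
$$\tilde O(Nk/s+Ns^d\sqrt k)=\tilde O(Nk^{1-1/(2d+2)}),$$
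and $2d+2\le4b^r$. □

## 4 Lower Bounds

Both reductions use one construction. For trees $G_1,\dots,G_n$ that avoid a label $S$, the tree $\mathrm{comb}(G_1,\dots,G_n)$ has additional nodes $x_1,\dots,x_{n+1}$ labeled $S$. For $i\le n$, the children of $x_i$ are the root of $G_i$ and then $x_{i+1}$.

**Lemma 4.** *The rightmost leaf occurrences of $\mathrm{comb}(P_1,\dots,P_m)$ in $\mathrm{comb}(Q_1,\dots,Q_n)$ correspond one-to-one to the offsets $0\le j\le n-m$ such that $P_i\sqsubseteq Q_{i+j}$ for all $i$.*

*Proof.* The path labeled $S$ must go to a subpath of the path labeled $S$. This fixes an offset $j$, sends the rightmost leaf to $x_{m+1+j}$, and forces the root of $P_i$ onto the root of $Q_{i+j}$. The remaining choices are independent for different $i$. □

### 4.1 The Case of Bounded Repetition Depth

**Theorem 2.** *Let $b\ge2$, $r\ge1$ and $w=b^r$. Consider computing $|RMO(T)|$ in $(b,r)$-trees over four labels.*

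*(a) Under the Hyperclique Hypothesis, if $w\ge4$, there is no $O(N^\gamma)$-time algorithm for any $\gamma<2-2/(\lfloor w/2\rfloor+1)$. In particular, there is none for $\gamma=2-4/w$.*

*(b) Under SETH, for every $\varepsilon>0$ there is no $O(N^{2-\varepsilon})$-time algorithm once $w$ is sufficiently large.*

*Proof.* We first encode an intermediate problem. We are given nonempty lists $U$ and $V$, a universe $\Omega$, a set $A(u)\subseteq\Omega$ for each $u\in U$, and sets $B_1(v),\dots,B_w(v)\subseteq\Omega$ for each $v\in V$. Call $(u,v)$ *good* if $A(u)\not\subseteq B_j(v)$ for every $j$. The question is whether a good pair exists.

Encode the elements of $\Omega$ by binary words of the same length $\max(1,\lceil\log_2|\Omega|\rceil)$. For $X\subseteq\Omega$, let $\mathrm{trie}(X)$ be their prefix tree. Its root is labeled $\#$, and its other nodes are labeled 0 or 1, with 0 to the left. It has $O(|\Omega|)$ nodes, none of them repeated. Moreover, $\mathrm{trie}(X)\sqsubseteq\mathrm{trie}(X')$ if and only if $X\subseteq X'$. Define three kinds of trees, in which all added nodes are labeled $\#$:

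- $P(u)$ is a path of $r$ nodes above $\mathrm{trie}(A(u))$.
- $Q(v)$ is a complete $b$-ary tree with $w$ leaves, whose $j$-th leaf is replaced by $\mathrm{trie}(B_j(v))$.
- $W$ is a path of $r$ nodes above $\mathrm{trie}(\Omega)$.

Then $P(u)\sqsubseteq W$ always holds, and $P(u)\sqsubseteq Q(v)$ holds exactly when $(u,v)$ is not good. With $m=|U|$, put
$$T=\mathrm{comb}\big((P(u))_{u\in U}\big),\qquad D=\mathrm{comb}\big(W^{m-1},(Q(v))_{v\in V},W^{m-1}\big),$$
where $W^{m-1}$ stands for $m-1$ copies. The tree $D$ is a $(b,r)$-tree, and both trees have size $O((|U|+|V|)|\Omega|)$. There are $m+|V|-1$ offsets, and every pair $(u,v)$ is aligned at one of them. By Lemma 4, a good pair exists if and only if $|RMO(T)|<m+|V|-1$.

(a) Let $g=\lfloor w/2\rfloor\ge2$. Take a 3-uniform hypergraph with parts $X_1,\dots,X_{2g}$ of size $n$, and let $\Omega$ be its vertex set. Let $U$ list the cliques $u=(u_1,\dots,u_g)$ across the first $g$ parts. Let $V$ list the cliques $v=(v_{g+1},\dots,v_{2g})$ across the other parts. If either list is empty, there is no $2g$-clique.

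Say that a vertex *fits* a tuple if it forms an edge with every pair of vertices from that tuple. Define
$$A(u)=\{u_1,\dots,u_g\}\cup\{x\in X_{g+1}\cup\dots\cup X_{2g}: x\text{ fits }u\},$$
$$B_j(v)=\begin{cases}\Omega\setminus\{x\in X_j:x\text{ fits }v\}&(j\le g),\\ \Omega\setminus\{v_j\}&(g<j\le2g).\end{cases}$$
If $w$ is odd, let $B_w(v)=B_1(v)$.

For $j\le g$, the condition $A(u)\not\subseteq B_j(v)$ says that $u_j$ fits $v$. For $g<j\le2g$, it says that $v_j$ fits $u$. A triple that meets both $u$ and $v$ has one vertex on one side and two on the other. Hence $(u,v)$ is good exactly when it forms a $2g$-clique.

The trees have size $O(n^{g+1})$ and are built in $\tilde O(n^{g+1})$ time. We have $g+1<2g$, and $(g+1)\gamma<2g$ whenever $\gamma<2-2/(g+1)$. So an $O(N^\gamma)$-time algorithm contradicts the hypothesis. The last claim follows from $g+1>w/2$.

(b) Take the constant $c$ that SETH provides for $\varepsilon/2$, and let $U,V$ be lists of $n$ vectors of dimension $c\log n$. Split the coordinates into $w$ nearly equal blocks. Let $\Omega$ consist of the pairs $(j,x)$, where $x$ is a bit vector on block $j$. Put
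$$A(u)=\{(j,u|_j):j\le w\},\qquad B_j(v)=\Omega\setminus\{(j,x):x\perp v|_j\}.$$
The good pairs are exactly the orthogonal pairs, and $N=O(n^{1+c/w})$. For large $w$ we have $(1+c/w)(2-\varepsilon)<2-\varepsilon/2$, a contradiction. □

### 4.2 The Case of Unbounded Repetition Depth

In the previous reduction, a solution removes an occurrence. We now make a solution create one, so that deciding whether $T$ occurs becomes hard.

**Lemma 5.** *Let $F$ be a De Morgan formula whose variables are split into two groups, the second of size $\nu_2\le|F|$. Let $U$ be a list of $m$ assignments to the first group. One can construct unlabeled binary trees with*
$$|T|=O(m|F|),\qquad |D|=O(2^{\nu_2}|F|^2+m|F|),$$
*in time near-linear in these bounds, such that $T$ occurs in $D$ if and only if some $u\in U$ extends to a satisfying assignment. The tree $D$ depends on $U$ only through $m$.*

*Proof.* Write $\bullet$ for a single node and $[G_1,\dots,G_t]$ for a root with the given child subtrees. All these nodes have the same label. Push the negations of $F$ to its leaves.

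*Formulas.* Let $u$ and $v$ be assignments to the two groups. For every subformula we define trees $P=P(u)$, $Q=Q(v)$ and $W$. They will satisfy $P\sqsubseteq W$ always, and $P\sqsubseteq Q$ exactly when the subformula is true. In the table, subscripts refer to the two inputs of a gate.

| Subformula | $P$ | $Q$ | $W$ |
|---|---|---|---|
| literal of the first group | $\bullet$ if true, else $[\bullet]$ | $\bullet$ | $[\bullet]$ |
| literal of the second group | $[\bullet]$ | $[\bullet]$ if true, else $\bullet$ | $[\bullet]$ |
| AND | $[P_1,P_2]$ | $[Q_1,Q_2]$ | $[W_1,W_2]$ |
| OR | $[[P_1,P_2]]$ | $[[Q_1,W_2],[W_1,Q_2]]$ | $[[W_1,W_2]]$ |

Both properties follow by induction. In a binary tree, two children must go to two children in order, while an only child may go to either. For the whole formula, $|P|\le|W|=O(|F|)$. Each gate adds $O(|F|)$ nodes to $Q$, so $|Q|=O(|F|^2)$.

*Choosing $v$.* Let $R$ be a complete binary tree with $2^{\nu_2}$ leaves, with the leaves replaced by the trees $Q(v)$. Obtain $P'(u)$ and $W'$ by placing a path of $\nu_2$ nodes above $P(u)$ and $W$. Then $P'(u)\sqsubseteq W'$ always holds, and $P'(u)\sqsubseteq R$ holds exactly when $F(u,v)$ is true for some $v$.

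*Choosing $u$.* Put
$$T_0=\mathrm{comb}(P'(u_1),\dots,P'(u_m)),\qquad D_0=\mathrm{comb}\big((W')^{m-1},R,(W')^{m-1}\big).$$
At offset $j\in\{0,\dots,m-1\}$, the tree $P'(u_{m-j})$ faces $R$, and all the others face $W'$. By Lemma 4, $T_0$ occurs in $D_0$ exactly when some $u_i$ extends to a satisfying assignment.

*Removing labels.* These binary trees use two labels, which we number 1 and 2. Let $K_1=[[\bullet],\bullet]$ and $K_2=[\bullet,[\bullet]]$. They are incomparable under $\sqsubseteq$. Encode a tree $G$ with root label $c$ and child subtrees $G_1,\dots,G_t$, where $t\le2$, by
$$E(G)=\big[\,\big[K_c,\ [E(G_1),\dots,E(G_t)]\big]\,\big].$$
Call the parent of each inserted $K_c$ an *anchor*. In an encoded tree, the anchors are exactly the nodes with two children whose first child also has two children. So every matching of $E(T_0)$ into $E(D_0)$ sends anchors to anchors. It then sends each $K_c$ into a $K_{c'}$, which forces $c=c'$. It also preserves the parent relation and sibling order of the encoded nodes. Hence it induces a matching of $T_0$ into $D_0$. The converse is immediate. Take $T=E(T_0)$ and $D=E(D_0)$. □

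**Theorem 3.** *Consider deciding whether $T$ occurs in $D$, for unlabeled binary trees.*

*(a) Under the Formula-SAT Hypothesis, for all $0<\varepsilon<\alpha\le1$ there is no $O(N^{1+\alpha-\varepsilon})$-time algorithm for the instances with $k\le N^\alpha$.*

*(b) If the problem has a deterministic $O(N^2/\log^cN)$-time algorithm for every constant $c$, then NEXP does not have polynomial-size formulas.*

*Proof.* (a) Let $F$ have $\nu$ variables. Put $\lfloor\alpha\nu/(1+\alpha)\rfloor$ of them in the first group, and apply Lemma 5 to the list of all their assignments. If necessary, add a path above the root of $D$ until $k\le N^\alpha$. This creates no anchors and does not change the answer. Now $N\le2^{\nu/(1+\alpha)}|F|^{O(1)}$, so the algorithm would decide satisfiability in $2^{(1-\varepsilon/(1+\alpha))\nu}|F|^{O(1)}$ time.

(b) Take $\alpha=1$. For every $c$, the same reduction decides satisfiability of formulas of size $\nu^c$ deterministically in $O(2^\nu/\nu^c)$ time. By Williams's theorem [21], as used in [3], such algorithms for all $c$ imply that NEXP does not have polynomial-size formulas. □

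The depth of $T$ is at most $k$, so part (a) also shows that the bound $O(Nh)$ of Lemma 1(a) is conditionally tight.

Finally, we return to Update-RMO. An *occurrence representation* is any data structure for a fixed tree $D$ that maintains a current pattern under three operations: reset to the empty pattern, attach a new rightmost leaf, and report whether the pattern occurs. Rightmost occurrence lists support each operation in $O(N)$ time. The proof below uses a standard splitting argument for indexing problems (cf. [13]).

**Corollary 1.** *Under the Formula-SAT Hypothesis, no occurrence representation has polynomial preprocessing time and $O(N^{1-\varepsilon})$ amortized time per operation, for any $0<\varepsilon<1$. This holds even for unlabeled binary trees.*

*Proof.* Suppose that preprocessing takes $O(N^c)$ time, with $c\ge2$. Put $\nu_2=\lfloor\nu/(2c)\rfloor$ and $m=2^{\nu_2}$. Divide the assignments of the first group into $2^{\nu-2\nu_2}$ lists of length $m$. Lemma 5 gives the same tree $D$ for all lists, so we preprocess once. For each list, build its pattern in preorder by $O(m|F|)$ expansions and test whether it occurs. This decides satisfiability in $(2^{\nu/2}+2^{\nu-\varepsilon\nu_2})|F|^{O(1)}$ time. □

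## 5 Conclusion

We studied the cost of the occurrence lists on which OPTT is built. Under the Formula-SAT Hypothesis, the bounds of $O(N)$ per expansion and $O(kN)$ per pattern admit no polynomial improvement, even on unlabeled binary trees. For constant branching $b$ and repetition depth $r$, a polynomial improvement of the second bound exists. Under the Hyperclique Hypothesis, the best saving in the exponent of $N^2$ lies between $b^{-r}/4$ and $4b^{-r}$.

Two questions remain open. One is the exact constant in this saving. The other is the complexity of deciding occurrence for constant $b$ and $r$, since Theorem 2 concerns the list and its length, not its emptiness.
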